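# Seed Complexity of Plausible Deniability for Privacy-Preserving Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Seed-based synthesis turns a real record, the *seed*, into a candidate output, and publishes the candidate only if it passes a privacy test. It is unclear what the seed contributes, and whether a model that combines several seeds could do more.

This paper asks how many seeds per candidate are needed to learn a concept class privately, with resources that do not grow with the domain. We prove that **every privately learnable class of VC dimension $v$ can be learned with $v$ seeds**, however large its Littlestone dimension is. The bound is exact: for every $v\ge2$ there are classes for which $v-1$ seeds fail under every privacy test. Zero seeds give precisely pure differential privacy, and one seed gives strictly more. The number of seeds therefore defines an infinite strict hierarchy from pure to approximate differential privacy. At every positive level, the plausible deniability test of Bindschaedler, Shokri and Gunter learns as much as any test can.

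## 1. Introduction

A data holder who wants to publish synthetic data can separate two jobs. A generative model, designed without regard to privacy, proposes candidates from real records. A privacy test then decides which candidates may be published. Bindschaedler, Shokri and Gunter [4] developed this architecture around *plausible deniability*. Their test counts the records that could have produced the candidate, and a noisy threshold on that count yields differential privacy.

Each of their candidates comes from one seed, and their experiments leave the value of that seed in doubt. A random forest trained on their synthetic data has accuracy 75.2% when some attributes are copied from the seed, and 75.3% when the seed is ignored. This suggests a question. *Are seeds ever necessary, and if so, how many must a model see at once?*

We study the question for private PAC learning, where two levels of power are known. Learning with pure differential privacy is characterized by the representation dimension [2]. Learning with approximate differential privacy is characterized by the Littlestone dimension [1, 6]. The second level is strictly larger [10]. The general learners of [6, 11] reach it by applying a stability test to objects computed from batches of records, and the batch size grows with the Littlestone dimension.

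We show that the batch size need not depend on the Littlestone dimension, the accuracy, or the privacy parameters. It can be exactly the VC dimension. We also show that each additional seed makes new classes learnable. The lower bounds allow adaptive models, outputs of any length, and tests that inspect the entire dataset.

**Contributions.** We define the *seed number* of a learning problem and prove the following.

- Deterministic models with the plausible deniability test can replace arbitrary models and tests, with no extra seeds (Theorem 1).
- A privately learnable class of VC dimension $v$ needs at most $v$ seeds, even for proper agnostic learning (Theorem 2).
- Hyperplanes in $v$-dimensional projective space need $v$ seeds (Theorem 3). In particular, no single-seed mechanism learns lines in the plane with bounded resources.
- Some classes are learnable with one seed but not with pure differential privacy (Theorem 4).

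## 2. Learning with Plausible Deniability

In this section, we define the protocols under study and reduce them to a simple form.

Let $X$ be a finite domain and $C\subseteq\{0,1\}^X$ a class of *concepts*. A record is an element of $\mathcal Z=X\times\{0,1\}$. Datasets in $\mathcal Z^n$ are *neighbors* if they differ at one position. A mechanism $F$ is $(\varepsilon,\delta)$-*private* if
$$\Pr\{F(D')\in S\}\le e^\varepsilon\Pr\{F(D)\in S\}+\delta$$
for all neighbors $D,D'$ and all events $S$. We take $\varepsilon\le1$ throughout.

The *error* of $h:X\to\{0,1\}$ under a distribution $P$ on $\mathcal Z$ is $P\{(x,b):h(x)\ne b\}$. A procedure *$(\alpha,\beta)$-learns* $C$ if, for every $P$ under which some concept has error zero, it turns $D\sim P^n$ into a hypothesis of error at most $\alpha$ with probability at least $1-\beta$. The hypothesis need not belong to $C$.

The *VC dimension* is the largest size of a set on which $C$ realizes every labeling. The *Littlestone dimension* is $-1$ for the empty class and nonnegative otherwise. For $j\geq0$, it is at least $j+1$ exactly when some point splits the class into two parts of dimension at least $j$.

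Each point $x$ also defines a function $c\mapsto c(x)$ on $C$. For $S\subseteq X$, we write $\dim(S)$ for the Littlestone dimension of these functions, and call $\dim(X)$ the *dual* Littlestone dimension. It is bounded by a function of the Littlestone dimension of $C$ [3].

**Definition 1 (Generate-and-test protocol).** An *$r$-seed model* $\mathcal M$ assigns to each $z\in\mathcal Z^r$ a distribution $\mathcal M(\cdot\mid z)$ on a finite set. An *$r$-seed protocol* consists of $T$ attempts of the following form.

1. An analyst chooses a model $\mathcal M$, using public coins and the earlier outcomes.
2. The data holder chooses seeds $z$ from $r$ distinct positions of $D$, by any rule.
3. A candidate $y\sim\mathcal M(\cdot\mid z)$ is drawn with fresh randomness.
4. The data holder applies any test, which may use $D$, $z$, $y$ and private state. The outcome is $y$ if the test passes and $\bot$ otherwise.

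The *transcript* consists of the public coins and the outcomes. It must be $(\varepsilon,\delta)$-private, and the analyst's hypothesis is a function of it.

To express independence from the domain size, we consider families of finite classes, such as lines over all prime fields.

**Definition 2 (Seed number).** A family $\mathcal C$ is *learnable with $r$ seeds* if for all $\alpha,\beta,\varepsilon,\zeta\in(0,1)$ there are $n$ and $T$ with the following property. Every $C\in\mathcal C$ is $(\alpha,\beta)$-learned by an $(\varepsilon,\zeta/n)$-private $r$-seed protocol with $n$ records and $T$ attempts. The *seed number* $s(\mathcal C)$ is the least such $r$, or $\infty$ if there is none.

### 2.1 The Counting Test

Put $k_0=\lceil2/\varepsilon\rceil$ and $k=k_0+\lceil(2/\varepsilon)\ln(1/\delta)\rceil$.

**Mechanism 1 (Counting attempt).** The input is a function $g$ on $\mathcal Z^r$ and $m\ge k$ disjoint blocks of $r$ records each.

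1. Choose a block uniformly at random and let $y$ be its value under $g$.
2. Count the number $k'$ of blocks whose value is $y$.
3. Release $y$ if $k'\ge k+\mathrm{Lap}(2/\varepsilon)$ and an independent fair coin lands heads. Otherwise output $\bot$.

Apart from the coin, this is the randomized mechanism of [4], applied to blocks with a deterministic model. We add the coin because our transcripts show rejections, whereas the privacy theorem of [4] covers only sets of released records.

**Lemma 1.** *Mechanism 1 is $(\varepsilon,\delta)$-private. On records drawn independently from $P$, every value $y$ satisfies*
$$P^r\{g=y\}-\frac{2k}m\ \le\ 2\Pr\{y\text{ is released}\}\ \le\ P^r\{g=y\}.$$

The proof is in Appendix A. A *counting protocol* uses Mechanism 1 in every attempt, on segments of the dataset that are disjoint and reserved in advance. Each record enters one attempt only, so the transcript is $(\varepsilon,\delta)$-private. For $r\ge1$, Lemma 1 gives two subroutines.

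- **Collect.** Call $y$ *$\tau$-heavy* if $P^r\{g=y\}\ge\tau$. With $m=\lceil4k/\tau\rceil$, an attempt releases such a value with probability at least $\tau/4$. So $\lceil(4/\tau)\ln(1/(\tau\beta))\rceil$ attempts release all of them, except with probability $\beta$.
- **Select.** With $m=\lceil16k/\alpha\rceil$, Hoeffding's inequality shows that $O(\alpha^{-2}\ln(2/\beta))$ attempts estimate the probability of a predicate within $\alpha/4$, except with probability $\beta$. Doing this for the error of each hypothesis in a list finds one within $\alpha/2$ of the best.

### 2.2 Relationship with Other Privacy Tests

**Theorem 1 (Universality).** *Let $r\ge1$. A family that is learnable with $r$ seeds is learnable by $r$-seed counting protocols. These use $O(1)$ attempts and $O(\varepsilon^{-1}\ln(e/\delta))$ records, where the constants depend only on the family, $r$, $\alpha$ and $\beta$.*

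The proof is in Appendix B. Roughly, a private test cannot release a candidate whose true seeds explain it better than almost all other seed tuples. Such a candidate would single those seeds out. Every test thus enforces a form of plausible deniability. After the model's randomness is fixed suitably, deniable candidates become heavy values, which Mechanism 1 can find.

## 3. Generative Model

In this section, we construct a model with as many seeds as the VC dimension. Let $C$ have VC dimension $v\ge1$ and dual Littlestone dimension at most $d$, where $d\geq1$. Put
$$\eta=\frac{\alpha}{24\,v\,d\,4^v}.$$

### 3.1 Profiles

A distribution $q$ on $X$ is *good* if every concept $c$ takes some value $\pi(c)$ with $q$-probability at least $1-\eta$. We call $\pi:C\to\{0,1\}$ the *profile* of $q$. A profile is an idealized record: it answers every query in $C$ on behalf of a homogeneous subpopulation. Let $\Pi$ be the set of all profiles of good distributions. It does not depend on the data.

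**Lemma 2.** *There are sets $F(\pi)\subseteq C$ of size at most $d$, for $\pi\in\Pi$, such that any two distinct profiles $\pi,\pi'$ differ somewhere on $F(\pi)\cup F(\pi')$.*

### 3.2 Synthesis

We say that points $x_1,\dots,x_v$ *pin* $\pi$ if, for every concept $c$,
$$c(x_1)=\dots=c(x_v)=b\quad\Longrightarrow\quad\pi(c)=b.$$
The next lemma is where the exact VC dimension enters.

**Lemma 3.** *If $q$ is good and its profile $\pi$ is not constant, then $v$ independent draws from $q$ pin $\pi$ with probability at least $4^{-v}/2$.*

The model $g$ ignores labels. On seeds $x_1,\dots,x_v$, it outputs the profile $\pi\in\Pi$ such that

1. the seeds pin $\pi$, and
2. every concept in $F(\pi)$ is constant on the seeds.

If there is none, it outputs a dummy symbol. Two profiles meeting both conditions would agree on $F(\pi)\cup F(\pi')$, so $g$ is well defined by Lemma 2.

**Theorem 2 (VC many seeds suffice).** *There is an $(\varepsilon,\delta)$-private $v$-seed counting protocol with the following guarantee. For every distribution $P$ on $\mathcal Z$, with probability at least $1-\beta$, it outputs*

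- *a concept in $C$ whose error is within $\alpha$ of the best in $C$, and*
- *estimates of $P\{c(x)=1\}$ that are accurate within $\alpha$ for all $c\in C$.*

*It uses at most $K$ attempts and $K\varepsilon^{-1}\ln(e/\delta)$ records, where*
$$K=(2^vd/\alpha)^{O(v^2d)}\ln^{v+1}(e/\beta).$$

The proofs are in Appendix C. The intuition is that almost all of any population splits into boundedly many good parts. Seeds from one part produce its profile with probability bounded away from zero, so that profile has many plausible seed tuples and is released. Two concepts that agree on all the released profiles then agree on almost all of the population.

Synthetic data in the original format follow by post-processing. Any distribution on $X$ that matches the estimates within $\alpha$ answers every query within $2\alpha$, and the marginal of $P$ shows that one exists.

## 4. The Seed Hierarchy

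### 4.1 Every Seed Is Needed

For a prime $p>v$, let $C_{v,p}$ be the class of hyperplanes in the $v$-dimensional projective space over $\mathbb F_p$. Its VC, Littlestone and dual Littlestone dimensions all equal $v$.

**Theorem 3 (Hyperplanes).** *Let $v\ge2$ and $r=v-1$. Suppose that a $(1,\frac1{8n})$-private $r$-seed protocol $(\frac14,\frac14)$-learns $C_{v,p}$ with $n$ records and $T$ attempts, and releases at most $N\le T$ candidates. Then*
$$p+1-r\ \le\ 2\left(4T^2(24\,r\,n^r)^r\right)^{N+1}.$$
*In particular, $N+1=\Omega\big(\log p\,/\,(v^2\log(2nT))\big)$.*

The proof is in Appendix D. With $v$ seeds, Theorem 2 uses resources independent of $p$. With one seed fewer, a bounded number of releases requires $nT\ge p^{\Omega(1)}$.

The reason is that $v-1$ points leave about $p$ possible hyperplanes. A set of seed tuples that is common under the true hyperplane is then almost always common under a random one. So a deniable candidate says little about the hyperplane, however long the candidate is.

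### 4.2 The First Seed

**Theorem 4 (One seed beats none).** *There is a family of classes with seed number exactly $1$.*

The proof is in Appendix E. Each positive record carries secret shares of a key that names the concept. Each share is held by many records and is therefore deniable. Two complementary shares reveal part of the key, and a second round reveals the rest.

Call a family *purely learnable* if, for all $\alpha,\beta,\varepsilon$, its classes have $(\varepsilon,0)$-private $(\alpha,\beta)$-learners with a common sample size.

**Corollary 1 (Hierarchy).** *Let $\mathcal C$ be a family of classes of VC dimension at most $v$.*

1. *$s(\mathcal C)=0$ if and only if $\mathcal C$ is purely learnable.*
2. *$s(\mathcal C)<\infty$ if and only if $\mathcal C$ has bounded Littlestone dimension, and in that case $s(\mathcal C)\le v$.*

*Every nonnegative integer is the seed number of some family, and the bound $s(\mathcal C)\le v$ is attained for every $v\ge2$.*

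The proof is in Appendix F.

## 5. Related Work

Private learning was introduced by Kasiviswanathan et al. [12]. Beimel, Nissim and Stemmer [2] characterized the pure case by random lists of hypotheses, and part 1 of Corollary 1 is their argument in our language. Feldman and Xiao [10] separated pure from approximate privacy using lines over a finite field. Our results place lines at level two and exhibit a level strictly between lines and pure privacy.

Alon et al. [1] and Bun, Livni and Moran [6] proved that approximate privacy corresponds to finite Littlestone dimension. Later work greatly reduced the sample complexity [11, 18]. Theorem 2 does not compete with those sample bounds. It optimizes the number of records from which each tested object is computed.

The closest hierarchy is that of Feldman and Ghazi [9]. They separate $r$-wise from $(r+1)$-wise statistical queries using hyperplanes, and we take the example from them. A statistical query returns an approximate average. In our setting, a release is an arbitrarily long function of actual records, and the test can compute anything from all $n$ records. The restriction on the learner must therefore be derived from privacy, which Lemma 5 does.

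Several tools come from elsewhere. Releasing frequent values by a noisy threshold goes back to [14]. Correlated sampling is used to create agreement for private release in [5], and Hot PATE [8] uses the same exponential coupling as our Appendix B. Lemma 4 extends to tuples the principle that differential privacy prevents singling out [7].

Good sets and the decomposition in Lemma 6 are due to Malliaris and Shelah [17]. Their majority functions are studied in learning theory in [16]. Lemma 2 builds a no-clash teaching map [13] from Littlestone's algorithm [15]. Recovering a profile from a few independent points is analogous to recovering a canonical base in stability theory, where the plane is the standard obstruction to one-basedness [19]. We know of no earlier version of Lemma 3 or of the seed hierarchy.

## 6. Discussion

The hierarchy bounds attempts as well as records, and it has to. An unrestricted test can run a proper private learner and spell out its answer through $\lceil\log_2|C|\rceil$ decisions on dummy candidates. For hyperplanes this takes $O(v\log p)$ attempts. For fixed $v$, the bound on $N$ in Theorem 3 is thus tight up to the factor $\log(2nT)$.

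The results are information-theoretic. The model of Section 3 need not be efficiently computable, and its sample bound is exponential in $d$. We leave open whether $v$ seeds are compatible with polynomial sample complexity, and whether the seed number has a combinatorial characterization.

## 7. Conclusions

The number of seeds determines what a generate-and-test mechanism can learn. No seeds give pure differential privacy, each further seed adds power, and VC many seeds suffice for every privately learnable class. Once there is a seed, counting plausible seeds is the only test required.

## Appendix A. Proof: Counting Attempts

**Proof of Lemma 1.** Let $\psi(j)=\Pr\{j\ge k+\mathrm{Lap}(2/\varepsilon)\}$. This function is increasing and $(\varepsilon/4)$-Lipschitz, and $\psi(j+1)\le e^{\varepsilon/2}\psi(j)$. A value held by $j$ blocks is released with probability $j\psi(j)/(2m)$.

Changing one record raises at most one count by one and lowers at most one count by one. So only two outcomes can become more likely.

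- *The value whose count rises from $j$ to $j+1$.* If $j\ge k_0$, its probability grows by a factor of at most $(1+1/j)e^{\varepsilon/2}\le e^\varepsilon$. Otherwise its new probability is at most $\psi(k_0)\le\delta$.
- *The outcome $\bot$.* Its probability is at least $1/2$. The falling count raises it by at most $(1+m\varepsilon/4)/(2m)\le3\varepsilon/8$, so it grows by a factor of at most $e^\varepsilon$.

This proves privacy. For the second claim, we check that $0\le j(1-\psi(j))\le2k$. This is clear for $j\le2k$. For $j>2k$, we have $j(1-\psi(j))\le je^{-\varepsilon j/4}\le4/(e\varepsilon)\le k$. Now divide by $m$ and take expectations, using $\mathbb E[j/m]=P^r\{g=y\}$. ∎

## Appendix B. Proof: Universality of the Counting Test

We first show that a private transcript cannot describe a rare set that contains a tuple of the data.

**Lemma 4.** *Let $r\geq1$, $\xi\in(0,1)$ and $D\sim P^n$. Suppose that an $(\varepsilon,\delta)$-private transcript determines a set $A\subseteq\mathcal Z^r$ with $P^r(A)<\xi^r$. The probability that $A$ contains a tuple of records from distinct positions of $D$ is at most $e^\varepsilon rn^r\xi+n\delta$.*

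**Proof.** For $w\in\mathcal Z^j$, let $a_j(w)$ be the probability that $w$, completed by $r-j$ independent draws from $P$, lies in $A$. Call position $i$ *exposed* if, for some $1\le j\le r$ and some $(j-1)$-tuple $w$ of records from other positions,
$$a_{j-1}(w)<\xi^{r-j+1}\qquad\text{and}\qquad a_j(w,D_i)\ge\xi^{r-j}.$$
Along the prefixes of a tuple in $A$, we have $a_0<\xi^r$ and $a_r=1$. So a tuple of the data in $A$ exposes some position.

Suppose that the transcript were computed with $D_i$ replaced by an independent copy. Then $D_i$ would be independent of $A$ and of the other records. By Markov's inequality, each of the at most $rn^{r-1}$ choices of $j$ and of positions for $w$ would expose $i$ with probability at most $\xi$.

Apply privacy conditionally on $D$ and the copy. It follows that the real transcript exposes $i$ with probability at most $e^\varepsilon rn^{r-1}\xi+\delta$. Summing over $i$ finishes the proof. ∎

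For a protocol with $r\ge1$, put $\xi=1/(24rn^r)$ and $\theta=\xi^r/T$. For a model $\mathcal M$, define
$$Q_P(y)=\max\big\{u\ge0:\ P^r\{z:\mathcal M(y\mid z)\ge u\}\ge\theta\big\}.$$
Markov's inequality gives $\theta Q_P(y)\le\mathbb E_z\,\mathcal M(y\mid z)$, and so
$$\sum_yQ_P(y)\le1/\theta.\tag{1}$$
For $r=0$, put $Q_P(y)=\mathcal M(y)$.

Fix the public coins $\omega$. A sequence $\sigma$ of outcomes then determines the model used at each attempt, and a hypothesis $h_\sigma$. We extend the analyst's rules arbitrarily to sequences that never occur. The *weight* $W_P(\sigma)$ is the product of $Q_P(y)$ over the released candidates $y$, each computed for the model of its own attempt.

**Lemma 5.** *Suppose that a $(1,\frac1{8n})$-private protocol releases at most $N$ candidates, and has error at most $\alpha$ under $P$ with probability at least $3/4$. Then*
$$\mathbb E_\omega\sum_\sigma W_P(\sigma)\,\mathbf 1\{h_\sigma\text{ has error at most }\alpha\}\ \ge\ \frac12,$$
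*where the sum is over sequences with at most $N$ releases.*

**Proof.** Call a release $y$ with seeds $z$ *deniable* if $\mathcal M(y\mid z)\le Q_P(y)$. For $r=0$ every release is deniable.

For $r\ge1$, let $A$ be the union over all releases of the sets $\{z:\mathcal M(y\mid z)>Q_P(y)\}$. Each has measure less than $\theta$, so $P^r(A)<\xi^r$. By Lemma 4, all releases are deniable except with probability $e/24+1/8<1/4$. Hence, with probability at least $1/2$, the hypothesis is accurate and all releases are deniable.

Condition on everything that precedes the drawing of a candidate, including its seeds. The probability that a given $y$ is then drawn and is deniable is at most $Q_P(y)$. By the chain rule, given $\omega$, the probability of observing $\sigma$ with all releases deniable is at most $W_P(\sigma)$. ∎

**Proof of Theorem 1.** Start from a $(1,\frac1{8n})$-private protocol that $(\frac\alpha2,\frac14)$-learns the class. We simulate its analyst. When the analyst chooses $\mathcal M$, draw independent exponential variables $E_y$ of mean one, and put
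$$g(z)=\arg\min_y\ E_y/\mathcal M(y\mid z).$$
Run Mechanism 1 on $g$ with $m=\lceil24k/\theta\rceil$ and give its outcome to the analyst.

Fix $y$ with $Q_P(y)>0$ and let $S=\{z:\mathcal M(y\mid z)\ge Q_P(y)\}$, so that $P^r(S)\ge\theta$. The event $E_y\le Q_P(y)$ has probability at least $(1-1/e)Q_P(y)$. Given this event, a tuple $z\in S$ has $g(z)=y$ whenever $E_{y'}>\mathcal M(y'\mid z)$ for all $y'\ne y$. That happens with probability at least $1/e$.

So the fraction of the mass of $S$ that is mapped to $y$ has conditional mean at least $1/e$. It is at least $1/6$ with conditional probability at least $1/e-1/6>1/5$. Altogether, $y$ is $(\theta/6)$-heavy for $g$ with probability at least $Q_P(y)/8$.

By Lemma 1, the simulated attempt releases $y$ with probability at least $\theta Q_P(y)/192$. It outputs $\bot$ with probability at least $1/2$. Since attempts use fresh records, each sequence $\sigma$ appears with probability at least $(\theta/192)^TW_P(\sigma)$, given $\omega$.

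By Lemma 5, one simulation yields error at most $\alpha/2$ with probability at least $\frac12(\theta/192)^T$. Repeat it $\lceil2(192/\theta)^T\ln(2/\beta)\rceil$ times, and apply Select with total failure probability $\beta/2$. The new privacy parameters enter only through $k$, and the number of records is $O(k)$. ∎

## Appendix C. Proof: VC Many Seeds Suffice

Fix an order on $C$. We use the following consequence of the definition of $\dim$. When a concept splits a nonempty $S\subseteq X$ into two sides, at least one side has dimension less than $\dim(S)$.

**Proof of Lemma 2.** For nonempty $S\subseteq X$, let $f_S(c)$ be the value $b$ that maximizes $\dim\{x\in S:c(x)=b\}$, with ties going to $0$.

Let $\pi$ be the profile of $q$, and start from $S=X$. While $f_S\ne\pi$, take the first concept $c$ on which they differ, add it to $F(\pi)$, and replace $S$ by $\{x\in S:c(x)=\pi(c)\}$. This run depends only on $\pi$, and every step lowers $\dim(S)$. After $d+1$ steps $S$ would be empty, although $q(S)\ge1-(d+1)\eta>0$. So there are at most $d$ steps.

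For $\pi\ne\pi'$, let $S$ be the last state in the common initial segment of their runs. Let $c$ be the first concept on which at least one of them differs from $f_S$. If both differed there, the runs would share their next state. So exactly one differs. Then $\pi(c)\ne\pi'(c)$ and $c\in F(\pi)\cup F(\pi')$. ∎

**Proof of Lemma 3.** Let $w=2v+1$, and draw $x_1,\dots,x_w$ independently from $q$. For $b\in\{0,1\}$, let $\mathcal F_b$ consist of the sets $S\subseteq[w]$ for which some concept $c$ satisfies
$$\pi(c)=1-b\qquad\text{and}\qquad c(x_i)=b\ \text{ for all }i\in S.$$
Let $c_{S,b}$ be the first such concept. Both families are closed under subsets. Both contain $\emptyset$, because $\pi$ is not constant.

The existence and identity of $c_{S,b}$ depend only on the points indexed by $S$. So, for $i\notin S$, the probability that it exists and takes the value $b$ at $x_i$ is at most $\eta$. Hence the following event has probability at least $1-2^{w+1}w\eta\ge1/2$:

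$(\ast)$ for all $b$ and all $S\in\mathcal F_b$, we have $c_{S,b}(x_i)=b$ exactly when $i\in S$.

We claim that under $(\ast)$ some $v$ of the points pin $\pi$. Suppose not. Then every set of at most $v$ indices lies in $\mathcal F_0\cup\mathcal F_1$. By closure under subsets,
$$A\notin\mathcal F_1\ \text{ and }\ B\notin\mathcal F_0\quad\Longrightarrow\quad|A\cup B|\ge v+1.\tag{2}$$

Call $(A,B)$ an *obstruction* if $A\notin\mathcal F_1$, $B\notin\mathcal F_0$ and $|A|+|B|=v+1$. Both sets are then nonempty. Let $(A,B)$ and $(A',B')$ be obstructions, possibly equal. Applying (2) to $(A,B')$ and to $(A',B)$ gives
$$2v+2\le|A\cup B'|+|A'\cup B|\le|A|+|B'|+|A'|+|B|=2v+2.$$
So $A$ and $B'$ are disjoint.

Thus the union of the first components of all obstructions is disjoint from the union of their second components. One of these unions has at most $v$ elements. Choose a set $I\subseteq[w]$ of size $v+1$ that avoids it. No obstruction has both components inside $I$.

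Consequently, every $A\subseteq I$ has $A\in\mathcal F_1$ or $I\setminus A\in\mathcal F_0$. By $(\ast)$, the corresponding concept $c_{A,1}$ or $c_{I\setminus A,0}$ equals $1$ on the points indexed by $A$ and $0$ on those indexed by $I\setminus A$. So the $v+1$ points indexed by $I$ are distinct and receive every labeling. This contradicts the VC dimension and proves the claim.

There are $\binom{2v+1}v\le4^v$ sets of $v$ indices, and each pins $\pi$ with the same probability. That probability is therefore at least $4^{-v}/2$. ∎

**Lemma 6 (after [17]).** *For every distribution $P$ on $X$ there are disjoint sets $X_i$ that cover all but $\alpha/4$ of the mass, such that each $P(\cdot\mid X_i)$ is good and $P(X_i)\ge\alpha\eta^d/4$.*

**Proof.** Let $P(S)>0$. If $P(\cdot\mid S)$ is not good, some concept splits $S$ into two sides of relative mass more than $\eta$. Pass to a side of smaller dimension and repeat. After at most $d$ steps, we reach a good subset of mass at least $\eta^dP(S)$. Remove such subsets from $X$ while more than $\alpha/4$ of the mass remains. ∎

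**Proof of Theorem 2.** Apply Lemma 6 to the marginal of $P$, and let $\pi_i$ be the profile of the part $X_i$. Suppose that $\pi_i$ is not constant. By Lemmas 2 and 3, independent seeds from $P(\cdot\mid X_i)$ meet both conditions of Section 3.2 for $\pi_i$ with probability at least
$$4^{-v}/2-vd\eta\ \ge\ 4^{-v-1}.$$
So $\pi_i$ is $\tau$-heavy for $g$, where $\tau=4^{-v-1}(\alpha\eta^d/4)^v$. Except with probability $\beta/2$, Collect returns a list $L\subseteq\Pi$ that contains every nonconstant $\pi_i$.

Choose one representative concept for each pattern $(\pi(c))_{\pi\in L}$ that occurs in $C$. A concept and its representative receive the same value from every $\pi_i$, including the constant ones. They therefore disagree on mass at most $2\eta+\alpha/4\le\alpha/2$.

We next count the representatives. Suppose that $2^{v+1}$ concepts realized all patterns on $v+1$ profiles. Since $2^{v+1}\eta<1$, each of these profiles agrees with some point of $X$ on all those concepts. This would give $v+1$ points that receive every labeling. By the Sauer–Shelah lemma, there are thus at most $(|L|+1)^v$ representatives.

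Apply Select to the representatives, and also estimate the mean of each within $\alpha/4$, with total failure probability $\beta/2$. Both guarantees follow.

Finally, $1/\tau=(2^vd/\alpha)^{O(vd)}$ and $|L|\le\tau^{-O(1)}\ln(e/\beta)$. Hence there are at most $\tau^{-O(v)}\ln^{v+1}(e/\beta)$ attempts, and each uses $O(vk/\tau)$ records. ∎

## Appendix D. Proof: Hyperplanes

Points and hyperplanes are the subspaces of $\mathbb F_p^{v+1}$ of dimensions $1$ and $v$. Any $v$ independent points receive every labeling, so the VC dimension is at least $v$. An online learner that predicts $1$ exactly on the span of the earlier positive points makes at most $v$ mistakes. The Littlestone dimension lies between the VC dimension and any such mistake bound [15], so both dimensions equal $v$. The class is isomorphic to its dual.

For a hyperplane $H$, let $P_H$ draw a uniform point of $H$ with label $1$, or a uniform point outside $H$ with label $0$, each with probability $1/2$. Take $H$ uniformly at random, and put
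$$\bar P=\mathbb E_H[P_H^r],\qquad\lambda=\frac1{p+1-r}.$$

**Lemma 7.** *For $1\le r\le v-1$ and every $A\subseteq\mathcal Z^r$,*
$$\mathrm{Var}_H\big(P_H^r(A)\big)\le\lambda\,\bar P(A)\big(1-\bar P(A)\big).$$

**Proof.** Draw $Z\sim P_H^r$, and then draw $H'$ independently from the conditional law of $H$ given $Z$. This law is uniform on the hyperplanes consistent with $Z$.

The positive points of $Z$ lie in a subspace $U\subset H$ of dimension $v-1$. Exactly $p+1$ hyperplanes contain $U$, and each negative point lies in exactly one of them. So at least $p+1-r$ hyperplanes are consistent with $Z$, and $\Pr\{H'=H\}\le\lambda$.

The general linear group acts 2-transitively on hyperplanes and preserves this experiment. Given $H$, the probability of each value of $H'$ is therefore a constant $a\le\lambda$ when $H'=H$, and a constant $b\ge0$ otherwise. The function $f(H)=P_H^r(A)-\bar P(A)$ has mean zero, so
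$$\mathbb E\big[\mathbb E[f(H)\mid Z]^2\big]=\mathbb E[f(H)f(H')]=(a-b)\,\mathbb Ef^2\le\lambda\,\mathbb Ef^2.$$
By the Cauchy–Schwarz inequality,
$$\mathbb Ef^2=\mathbb E\Big[\mathbb E[f(H)\mid Z]\,\big(\mathbf 1_A(Z)-\bar P(A)\big)\Big]\le\sqrt{\lambda\,\mathbb Ef^2}\,\sqrt{\bar P(A)(1-\bar P(A))}.$$
Rearranging gives the claim. ∎

**Proof of Theorem 3.** Take $\theta$ as in Appendix B, and put $B=2/\theta\ge4$. Write $Q_H$ and $W_H$ for $Q_{P_H}$ and $W_{P_H}$.

*Step 1: a fixed hypothesis is rarely accurate.* Averaged over $H$, a record is a uniform point with an independent fair label. So every fixed $h$ has mean error $1/2$. Lemma 7 for single records and Chebyshev's inequality give
$$\Pr_H\{h\text{ has error at most }1/4\text{ under }P_H\}\le4/p\le4\lambda.\tag{3}$$

*Step 2: the quantities $Q_H$ are nearly dominated by one function.* Fix a model $\mathcal M$. Let $A_{y,u}=\{z:\mathcal M(y\mid z)\ge u\}$, and define
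$$\bar Q(y)=\max\{u\ge0:\bar P(A_{y,u})\ge\theta/2\}.$$
As in (1), we have $\sum_y\bar Q(y)\le B$.

If $\bar Q(y)<u\le Q_H(y)$, then $\bar P(A_{y,u})<\theta/2$ while $P_H^r(A_{y,u})\ge\theta$. By Lemma 7 and Chebyshev's inequality, this has probability at most $\lambda B^2\bar P(A_{y,u})$ over $H$. Therefore
$$\mathbb E_H\sum_y\big(Q_H(y)-\bar Q(y)\big)_+\le\lambda B^2\sum_y\int_0^\infty\bar P(A_{y,u})\,du=\lambda B^2.\tag{4}$$

*Step 3: summing over transcripts.* Fix the public coins and the set of attempts at which releases occur. Let this set have size $j\le N$, and call the releases $y_1,\dots,y_j$. The model that produces $y_i$ depends only on $y_1,\dots,y_{i-1}$. Telescoping gives
$$W_H(\sigma)\le\prod_{i=1}^j\bar Q(y_i)+\sum_{i=1}^j\Big(\prod_{l<i}\bar Q(y_l)\Big)\big(Q_H(y_i)-\bar Q(y_i)\big)_+\Big(\prod_{l>i}Q_H(y_l)\Big).$$

Multiply by the indicator that $h_\sigma$ has error at most $1/4$, sum over the releases, and average over $H$. By (3), the first product contributes at most $4\lambda B^j$.

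In the $i$-th remaining term, drop the indicator. Sum over $y_j,\dots,y_{i+1}$ using (1), apply (4) to $y_i$, and then sum over $y_{i-1},\dots,y_1$. The term contributes at most $\lambda B^{j+1}$. The total for this set of attempts is thus at most $(N+1)\lambda B^{N+1}$.

There are at most $(T+1)^N$ such sets. Lemma 5 holds for every $H$, so
$$\frac12\le(T+1)^N(N+1)\lambda B^{N+1}\le\lambda\,(2TB)^{N+1}.$$
Since $2TB=4T^2(24rn^r)^r$, the theorem follows. ∎

## Appendix E. Proof: One Seed Beats None

**Proof of Theorem 4.** *The class.* For an integer $p\ge2$, let $\mathcal J$ be the set of all subsets of $[p]$. For $i\in[p]$, let $e_i\in\{0,1\}^{\mathcal J}$ have coordinates $\mathbf 1\{i\in J\}$. The domain is $X=[p]\times\mathbb Z_p^{\mathcal J}$. A *key* is a pair $\kappa=(a,b)\in\mathbb Z_p^{\mathcal J}\times\mathbb Z_p$, and its support is
$$S_\kappa=\{(i,\ a+b\,e_i):i\in[p]\}.$$
There are $|X|$ keys. The concept $c_\kappa$ is zero outside $S_\kappa$. Its values on $S_\kappa$ are fair bits, chosen independently across points and keys. Let $P_\kappa$ be uniform on $S_\kappa$ and labeled by $c_\kappa$.

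*Zero seeds fail.* Fix a hypothesis $h$. Its errors under the distributions $P_\kappa$ are independent over the choice of bits. By Hoeffding's inequality, each is at most $1/4$ with probability at most $e^{-p/8}$.

Take a union bound over hypotheses and sets of keys. The probability that some hypothesis has error at most $1/4$ for at least a $12/p$ fraction of the keys is at most
$$2^{|X|}\,2^{|X|}\,e^{-3|X|/2}<1.$$
Fix bits for which there is no such hypothesis. This defines a class $C_p$.

Consider a $(1,\frac1{8n})$-private seedless protocol that $(\frac14,\frac14)$-learns $C_p$. Its weights do not depend on $P$, and they sum to at most $2^T$. Averaging Lemma 5 over the keys gives $1/2\le2^T\cdot12/p$. So $T$ is unbounded over the family $\{C_p\}$.

*One seed suffices.* Let $P$ be any distribution labeled by $c_\kappa$, with $\kappa=(a,b)$. We build a list that contains a hypothesis of error at most $\alpha/2$. There are three cases.

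- *Case 1: positive records have mass at most $\alpha/2$.* The zero hypothesis works.
- *Case 2: their mass exceeds $\alpha/2$, and one record carries all but at most $\alpha/4$ of it.* That record is $(\alpha/4)$-heavy for the identity model. Collect finds it, and the indicator of its point works.
- *Case 3: neither holds.* We recover the key as follows.

In Case 3, the positive records split into two groups of mass at least $\alpha/8$ each. If one record has mass at least $\alpha/8$, take it as the first group. Otherwise add records to the first group until its mass reaches $\alpha/8$. Either way, the rest has mass more than $\alpha/4$.

Choose $J\in\mathcal J$ uniformly at random. Let $g_J$ map a positive record with point $(i,u)$ to $(\mathbf 1\{i\in J\},u_J)$, and map negative records to a dummy symbol. On positive records from $P$, its only possible values are $(0,a_J)$ and $(1,a_J+b)$.

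Distinct positive records have distinct indices $i$. By symmetry, with probability at least $1/2$, at least half of the mass of the first group has $i\in J$. Independently, with probability at least $1/2$, at least half of the mass of the second group has $i\notin J$. So, with probability at least $1/4$, both values are $(\alpha/16)$-heavy.

Running Collect for $O(\ln(e/\beta))$ independent choices of $J$ therefore reveals $b$, except with probability $\beta/3$. Next, use the model that maps a positive record $(i,u)$ to $u-b\,e_i$ and negative records to a dummy symbol. Its only other value on records from $P$ is $a$, which is $(\alpha/2)$-heavy. Collect reveals $a$ except with probability $\beta/3$, and $c_\kappa$ has error zero.

The analyst runs the procedures for all three cases and applies Select with failure probability $\beta/3$. The number of attempts depends only on $\alpha$ and $\beta$, and the number of records is $O_{\alpha,\beta}(k)$. Since $\delta k\to0$ as $\delta\to0$, Definition 2 is met. ∎

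## Appendix F. Proof: The Hierarchy

We use two published results.

- Given a finite list $L$ of hypotheses, the exponential mechanism is $(\varepsilon,0)$-private and selects one within $\alpha/2$ of the best with probability $1-\beta$. Its sample size depends only on $|L|,\alpha,\beta,\varepsilon$ [12].
- An algorithm that $(\frac1{16},\frac1{16})$-learns a class of Littlestone dimension $\ell$ from $n$ records, and is $(0.1,O(1/(n^2\log n)))$-private, has $n=\Omega(\log^*\ell)$ [1].

**Proof of Corollary 1.** *Part 1.* Take a $(1,\frac1{8n})$-private seedless protocol that $(\frac\alpha2,\frac14)$-learns the class, and replace its tests by fair coins. This uses no data and produces each sequence $\sigma$ with probability $2^{-T}W_P(\sigma)$. By Lemma 5, it yields error at most $\alpha/2$ with probability at least $2^{-T-1}$. Repetition gives a list of bounded size, and the exponential mechanism completes a pure learner.

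Conversely, take a $(1,0)$-private $(\frac\alpha2,\frac14)$-learner with $n$ records, and run it on a fixed dataset. By group privacy, it yields error at most $\alpha/2$ with probability at least $\frac34e^{-n}$. The analyst can thus build a bounded list from public coins. The data holder selects from it by the exponential mechanism, and spells out the index through decisions on dummy candidates.

*Part 2.* If the Littlestone dimension is bounded, so is the dual dimension. Theorem 2 then gives $s(\mathcal C)\le v$, because its sample size satisfies $n\delta\to0$ as $\delta\to0$. Classes of VC dimension zero need no data.

Conversely, suppose that $s(\mathcal C)<\infty$. Theorem 1 gives $(0.1,\delta)$-private $(\frac1{16},\frac1{16})$-learners with $n=O(\ln(e/\delta))$, uniformly over the family. For small enough $\delta$, the lower bound of [1] applies and bounds the Littlestone dimension.

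Finally, a single finite class has seed number $0$, and Theorem 4 gives seed number $1$. For every $v\ge2$, Theorems 2 and 3 show that the family $\{C_{v,p}:p>v\text{ prime}\}$ has seed number exactly $v$. ∎
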